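\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of Gaussian Approximation and Time-Uniform Coverage for Averaged Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
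\maketitle

\begin{abstract}
Xie, Jin, Liang and Zhang proved an almost-sure Gaussian approximation, with explicit rates, for the averaged iterates of stochastic approximation, and deduced asymptotic time-uniform coverage for three plug-in confidence sequences. We give a short proof of both theorems. The partial sums of the errors satisfy a contracting recursion of their own, so a maximum principle compares them with any Gaussian or bounded-increment random walk that stays near the summed noise. A Gaussian walk gives the approximation theorem, with a smaller remainder. A truncation of the noise gives the coverage theorem, with no Gaussian coupling and with only two moments.
\end{abstract}

\section{Introduction}

A confidence interval calibrated for one sample size loses its guarantee when the analyst watches it and chooses when to stop. Confidence sequences repair this by covering the target at all times at once \citep{darling1967,howard2021}, and their asymptotic versions do so under moment conditions alone \citep{waudby2024}. Stochastic approximation (SA) is a natural setting for them, since it returns a new estimate after every observation.

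Let $\bar x_t=t^{-1}\sum_{j=1}^t x_j$ be the average of the SA iterates and let $x^*$ be their target. \citet{xie2024} proved two main results. Their Theorem 3.1 approximates $\bar x_t-x^*$ almost surely by an average of i.i.d.\ Gaussian vectors, at an explicit rate. Their Theorem 4.4 states, for three sequences of regions $C_t$ computed from the data, that
\[
\lim_{m\to\infty}\PB\big(\forall t\ge m\colon \bar x_t-x^*\in C_t\big)\ge 1-\alpha .
\]

The purpose of this paper is to derive both results from one identity. If $T_t=t(\bar x_t-x^*)$ and $M_t$ is the suitably normalized sum of the noise at $x^*$, then
\begin{equation}\label{eq:key}
T_{t+1}=T_t-\eta_tH(T_t-M_{t+1})+\eta_tR_t ,
\end{equation}
where $\eta_t$ is the step size, $H$ is the Jacobian of the mean field, and $R_t$ is a small remainder. Each step therefore pulls $T_t$ toward the random walk $M$.

\subsection{Our Contributions}

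The argument has three parts.
\begin{enumerate}[(i)]
\item We deduce from \eqref{eq:key} a pathwise comparison between $T_t$ and an arbitrary random walk with Gaussian or bounded increments (Proposition \ref{prop:compare}). The only quantitative input about the iterates is a weighted bound on the sum of their squared errors.
\item We obtain the Gaussian approximation (Theorem \ref{thm:gauss}) by comparing with a Gaussian walk. The coupling of i.i.d.\ sums that we quote is the one \citet{xie2024} quote. We dispense with their triangular array of matrix weights, the estimates for that array from \citet{polyak1992} and \citet{zhu2021}, Burkholder's inequality, and all higher moments along the trajectory.
\item We obtain the coverage theorem (Theorem \ref{thm:cover}) by comparing with truncated noise. This needs no strong invariance principle, no nonasymptotic boundary-crossing inequality, and no rate for the covariance estimator. The original requirement of more than $2/(1-a)$ noise moments, for steps of order $t^{-a}$, drops to two moments.
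\end{enumerate}
Appendices \ref{app:A} and \ref{app:B} contain the complete proofs. Appendix \ref{app:C} states the classical limit theorems that they use.

\subsection{Related Work}

\paragraph{Anytime-valid inference.}
\citet{waudby2024} introduced asymptotic confidence sequences based on strong approximation. The regions studied here are those of \citet{xie2024}, who adapted boundaries of \citet{howard2021} and \citet{whitehouse2023}. Our last step, which compares these boundaries with the law of the iterated logarithm (LIL), is also taken from \citet{xie2024}. More recently, \citet{bonnerjee2026} constructed nonasymptotic envelopes for averaged iterates, which is a different kind of guarantee.

\paragraph{Limit theory for stochastic approximation.}
There are two established ways to analyze the average. The first solves the linearized recursion and estimates sums of matrix products \citep{polyak1992}. It is followed by \citet{xie2024}, and by \citet{li2026} for rates of weak convergence. The second sums by parts and controls the boundary term through a separately proved almost-sure rate for the last iterate \citep{pelletier1998,pelletier2000,godichon2019}. This second approach is the closest to ours, and \eqref{eq:key} is a rearrangement of its summation formula. Our change is to keep the boundary term as the increment of $T_t$, and to replace the noise by a light-tailed walk before analyzing the recursion. No rate for the last iterate is then needed.

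Several other ingredients have precedents. A recursion for averages driven by averaged observations underlies the algorithm of \citet{bather1989}; see \citet{schwabe1994}, and \citet{wang1997} for a sample-path analysis of averaging. Transferring limit theorems from noise sums to SA is the theme of \citet{kersting1977}, \citet{ruppert1982}, \citet{pechtl1993} and \citet{berger1997}. Subtracting an auxiliary linear process and bounding the rest by contraction is a standard device for the iterates themselves \citep{duflo1996,pelletier1998}. The weighted Robbins--Siegmund argument in Lemma \ref{lem:energy} is also known, and the same weight appears in the arXiv version of \citet{godichon2019}.

\section{Problem Setup}

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d., let $g(x)=\E\,G(x,\xi)$ map $\R^d$ to $\R^d$, and suppose that $g(x^*)=0$. From a fixed starting point $x_0$, the algorithm computes
\begin{equation}\label{eq:sa}
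x_{t+1}=x_t-\eta_tG(x_t,\xi_{t+1}),\qquad t\ge0 .
\end{equation}
A random start independent of the data is handled by conditioning. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and put $\F_t=\sigma(\xi_1,\dots,\xi_t)$. The constant in an almost-sure $O(\cdot)$ may depend on the sample path.

\begin{assumption}[Lyapunov function]\label{as:lyap}
Some $V\colon\R^d\to\R$ with Lipschitz gradient and some $\mu>0$ satisfy $V(0)=0$, $V(y)\ge\mu\|y\|^2$ for all $y$, and $\nabla V(x-x^*)^\top g(x)>0$ for all $x\ne x^*$.
\end{assumption}

\begin{assumption}[Local linearity]\label{as:lin}
In a neighborhood of $x^*$ we have $\|g(x)-H(x-x^*)\|\le L_H\|x-x^*\|^{1+\lambda}$, where $L_H\ge0$, $0<\lambda\le1$, and every eigenvalue of $H$ has positive real part.
\end{assumption}

\begin{assumption}[Lipschitzness]\label{as:lip}
$\E\|G(x,\xi)-G(y,\xi)\|^2\le L_G^2\|x-y\|^2$ for all $x,y$.
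\end{assumption}

\begin{assumption}[Step size]\label{as:step}
$\eta_t=\eta_0t^{-a}$ for $t\ge1$, with $\eta_0>0$ and $1/2<a<1$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
The matrix $S=\E[G(x^*,\xi)G(x^*,\xi)^\top]$ is finite and positive definite.
\end{assumption}

Throughout, we use the notation
\[
\Delta_t=x_t-x^*,\qquad T_t=\sum_{j=1}^t\Delta_j,\qquad U_j=-H^{-1}G(x^*,\xi_j),\qquad M_t=\sum_{j=1}^tU_j .
\]
The $U_j$ are i.i.d.\ and centered, with covariance $\Sigma=H^{-1}SH^{-\top}$. Assumption \ref{as:lyap} serves only to show that the event $\Omega_*=\{x_t\to x^*\}$ has probability one.

\begin{remark}\label{rem:hyp}
These hypotheses follow from Assumptions 2.1--2.5 of \citet{xie2024}, as those are used in their proofs. Three points need comment.
\begin{enumerate}[(i)]
\item They state the Lyapunov inequalities near $x^*$ but apply them at every iterate. Some global condition is necessary. For example, take $G(x,\xi)=\sin x+\xi\cos(x/2)$ with a fair random sign $\xi$. The local hypotheses hold at $x^*=0$ with $V(y)=y^2$, yet the path started at $\pi$ never moves. We prove the conclusions on $\Omega_*$ without any Lyapunov hypothesis, so the local reading is covered wherever the iterates converge to $x^*$.
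\item They define $S$ as the limiting conditional covariance of the noise, after discarding a part whose conditional second moment vanishes as $x_t\to x^*$. By Assumption \ref{as:lip} the covariance of $G(x,\xi)$ is continuous in $x$. The two definitions therefore agree whenever $\PB(\Omega_*)>0$.
\item They write $H^{-1}SH^{-1}$ for $\Sigma$. The transpose is needed when $H$ is not symmetric, and we include it in the plug-in estimator as well.
\end{enumerate}
\end{remark}

\section{Almost-Sure Gaussian Approximation}

For $\epsilon>0$ and $t\ge2$, define the increasing sequence
\[
\rho_{t,\epsilon}=\Big(t^{\frac a2}+L_H\,t^{1-\frac{a(1+\lambda)}2}\Big)(\log t)^{1+\epsilon}.
\]
The following theorem is proved in Appendix \ref{app:A}.

\begin{theorem}[Gaussian approximation]\label{thm:gauss}
Suppose that Assumptions \ref{as:lyap}--\ref{as:noise} hold and that $\E\|G(x^*,\xi)\|^{2p}<\infty$ for some $p>1$. An extension of the probability space carries i.i.d.\ $\mathcal N(0,\Sigma)$ vectors $N_1,N_2,\dots$ such that, for every $\epsilon>0$,
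\[
\bar x_t-x^*=\frac1t\sum_{j=1}^tN_j+o\Big(\frac{\rho_{t,\epsilon}}t+w_{t,\epsilon,d}\Big)\quad\text{a.s.},
\]
where
\[
w_{t,\epsilon,1}=t^{-\frac12-\frac{p-1}{4p}}(\log t)^{1+\frac1{4p}+\epsilon},\qquad
w_{t,\epsilon,d}=t^{-\frac12-\frac{p-1}{50dp}}(\log t)^{\frac1{50dp}+\epsilon}\quad(d>1).
\]
Without Assumption \ref{as:lyap}, the conclusion holds almost surely on $\Omega_*$.
\end{theorem}

This contains Theorem 3.1 of \citet{xie2024}. The error there is $o(r_{t,\epsilon}+w_{t,\epsilon,d})$, with
\[
r_{t,\epsilon}=t^{-1}(\log t)^\epsilon+t^{-\frac{a(1+\lambda)}2}(\log t)^{1+\epsilon}+t^{\frac1{2p}-\frac{2-a}2}(\log t)^{\frac1{2p}+\epsilon}+t^{-\frac{1+a}2}(\log t)^{\frac12+\epsilon},
\]
and the two middle terms show that $\rho_{t,\epsilon}/t=O(r_{t,\epsilon})$.

\subsection{Proof Idea of Theorem \ref{thm:gauss}}

The work is done by the following proposition, which needs only two moments of the noise.

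\begin{proposition}[Comparison]\label{prop:compare}
Suppose that Assumptions \ref{as:lin}--\ref{as:noise} hold. Let $N_1,N_2,\dots$ be i.i.d.\ centered vectors, either Gaussian or bounded, defined jointly with the data and depending on them in any way. Put $W_t=\sum_{j\le t}N_j$. Then for every $\epsilon>0$, almost surely on $\Omega_*$,
\[
\|T_t-W_t\|\le K\max_{k\le t}\|M_k-W_k\|+O(\rho_{t,\epsilon}),
\]
where the constant $K$ depends only on $H$.
\end{proposition}

Summation by parts gives $\Delta_{t+1}/\eta_t=-H(T_t-M_{t+1})+R_t$. Since $\Delta_{t+1}=T_{t+1}-T_t$, this is \eqref{eq:key}. We now replace $M$ by $W$ and count the difference as part of the remainder.

By linearity, $T_t-W_t$ then has two components. One is the response to the remainder. The recursion contracts, so this response is bounded by a multiple of the largest remainder so far. The other is the lag with which the recursion follows $W$. It is a linear function of the $N_j$ alone, sub-Gaussian with variance proxy $O(1/\eta_t)$, and hence of size $O(\sqrt{t^a\log t})$. Neither bound involves the joint law of $W$ and the data.

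\subsection{Rate Analysis}

The lag corresponds to the error that \citet{li2026} call algorithmic smoothing. \citet{xie2024} estimate it with the original noise and lose a factor $t^{1/(2p)}$, which is the source of their condition $a<(p-1)/p$. In Proposition \ref{prop:compare}, the tails of the noise enter only through the additive term $M-W$.

Any better coupling of i.i.d.\ sums can therefore be inserted directly. Under $2p$ moments one can achieve $M_t-W_t=o(t^{1/(2p)})$ almost surely \citep{komlos1976,major1976,einmahl1987,einmahl1989}, so $w_{t,\epsilon,d}$ may be replaced by $t^{1/(2p)-1}$ in every dimension. For $\lambda=1$ and $a=2/3$, three moments then give a total error of $t^{-2/3}$ up to logarithms. Our two theorems do not rely on these deeper couplings.

For coverage we only need $\rho_{t,\epsilon}=o(\sqrt t)$, which amounts to the following part of Assumption 3.1 of \citet{xie2024}.

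\begin{assumption}[Rate condition]\label{as:rate}
Either $L_H=0$ or $a>1/(1+\lambda)$.
\end{assumption}

\section{Asymptotic Confidence Sequences}

We now recall the confidence regions and the covariance estimator, and then state the coverage theorem. The proofs are in Appendix \ref{app:B}.

\subsection{The Three Boundaries}

For a positive definite matrix $A$ and $\alpha\in(0,1)$, let $C_A(t)$ be any one of the three sets in Table \ref{tab:cs}. There $t_0,\lambda^*>0$ and $\nu\in(0,1)$ are fixed tuning constants, $\kappa(A)\ge1$ is the condition number, and $c_d=d2^d\Gamma(\frac{d+1}2)\pi^{-(d-1)/2}$.

\begin{table}[ht]
\centering
\caption{The regions of \citet{xie2024}}\label{tab:cs}
\small
\begin{tabular}{ll}
\toprule
Name & Condition for $y\in C_A(t)$\\
\midrule
LIL-UB & $t\|A^{-1/2}y\|_\infty^2\le1.7^2\big\{\log\log(2t)+0.72\log\frac{10.4d}\alpha\big\}$\\[5pt]
GM & $t\|A^{-1/2}y\|^2\le\big(1+\frac{t_0}{t\lambda^*}\big)\big\{d\log\big(1+\frac{t\lambda^*}{t_0}\big)+2\log\frac1\alpha\big\}$\\[5pt]
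LIL-EN & $t\|A^{-1/2}y\|^2\le\frac4{(1-\nu)^2}\big\{1.4\log\log(2t\kappa(A))+\log\frac{5.2c_d}\alpha+(d-1)\log\frac{3\sqrt{\kappa(A)}}\nu\big\}$\\
\bottomrule
\end{tabular}
\end{table}

We use a single property of these sets. For all $t$ beyond a threshold that does not depend on $A$, each right-hand side is at least $1.7^2\log\log t$. Since $\|\cdot\|_\infty\le\|\cdot\|$, for such $t$ we have
\begin{equation}\label{eq:contain}
C_A(t)\supseteq\Big\{y\colon\|A^{-1/2}y\|\le1.7\sqrt{t^{-1}\log\log t}\Big\}.
\end{equation}

\subsection{The Plug-In Variance Estimator}

The estimator requires noisy evaluations of $H$. The next hypothesis follows from Assumptions 4.1 and 4.2 of \citet{xie2024}, under which their estimator is defined and analyzed.

\begin{assumption}[Jacobian estimate]\label{as:jac}
A matrix-valued function $\bar H$ satisfies $\E\|\bar H(x^*,\xi)\|<\infty$, $\E\,\bar H(x^*,\xi)=H$, and $\E\|\bar H(x,\xi)-\bar H(y,\xi)\|^2\le L_{\bar H}^2\|x-y\|^2$ for all $x,y$.
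\end{assumption}

The plug-in estimator \citep{chen2020} is $\widehat\Sigma_t=\widehat H_t^{-1}\widehat S_t\widehat H_t^{-\top}$, where
\[
\widehat H_t=\frac1t\sum_{j=0}^{t-1}\bar H(x_j,\xi_{j+1}),\qquad
\widehat S_t=\frac1t\sum_{j=0}^{t-1}G(x_j,\xi_{j+1})G(x_j,\xi_{j+1})^\top .
\]
At times when either matrix is singular, the confidence region may be defined arbitrarily.

\begin{proposition}\label{prop:plug}
Under Assumptions \ref{as:lin}--\ref{as:noise} and \ref{as:jac}, $\widehat\Sigma_t\to\Sigma$ almost surely on $\Omega_*$.
\end{proposition}

\subsection{Coverage Guarantees}

\begin{theorem}[Asymptotic time-uniform coverage]\label{thm:cover}
Suppose that Assumptions \ref{as:lyap}--\ref{as:noise}, \ref{as:rate} and \ref{as:jac} hold. For each region in Table \ref{tab:cs} and each $\alpha\in(0,1)$,
\[
\lim_{m\to\infty}\PB\Big(\forall t\ge m\colon\bar x_t-x^*\in C_{\widehat\Sigma_t}(t)\Big)=1 .
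\]
Without Assumption \ref{as:lyap}, the limit is at least $\PB(\Omega_*)$.
\end{theorem}

This contains Theorem 4.4 of \citet{xie2024}, which gives the lower bound $1-\alpha$. The value one is implicit in the LIL step of their proof. It arises because the boundaries stay fixed while the first monitoring time $m$ grows.

\section{Concluding Remarks}

Both theorems follow from reading the summation-by-parts formula as a stable recursion for the partial sums. The recursion passes on any approximation of the summed noise with the loss of a constant factor, so the noise can be made Gaussian or bounded before its tails matter.

Two questions remain outside this paper. The first is Markovian data. The proof of Proposition \ref{prop:compare} uses the data only through Lemma \ref{lem:key}, so the task there is to bound $R_t$. The second is coverage at a finite starting time $m$, where $\alpha$ does matter. That would require tail bounds in place of our almost-sure estimates.

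\appendix

\section{Proofs for the Gaussian Approximation}\label{app:A}

Assumptions \ref{as:lin}--\ref{as:noise} are in force throughout. We use the usual inner product adapted to $H$. The matrix $P=\int_0^\infty e^{-sH^\top}e^{-sH}\,ds$ is positive definite and satisfies $PH+H^\top P=I$. Put $\langle y,z\rangle=y^\top Pz$, and write $|\cdot|$ for the associated vector and operator norms. With $c=1/(4\|P\|)$,
\begin{equation}\label{eq:contract}
\langle y,Hy\rangle=\tfrac12\|y\|^2\ge2c|y|^2,\qquad\text{and}\qquad|I-\eta_tH|\le1-c\eta_t\quad\text{for }t\ge t_1 .
\end{equation}
Here $t_1\ge2$ is deterministic, and the second bound follows from the first by expanding $|y-\eta_tHy|^2$.

\subsection{The Recursion for the Partial Sums}

Fix $\epsilon>0$ and let $q_t=t^{1-a}(\log t)^{1+\epsilon}$.

\begin{lemma}[Sum of squared errors]\label{lem:energy}
Almost surely on $\Omega_*$, we have $\sum_{t\ge2}\|\Delta_t\|^2/q_t<\infty$.
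\end{lemma}

\begin{proof}
For $x$ near $x^*$, Assumption \ref{as:lin} and \eqref{eq:contract} give $\langle x-x^*,g(x)\rangle\ge c|x-x^*|^2$, while Assumptions \ref{as:lip} and \ref{as:noise} give $\E|G(x,\xi)|^2\le C$. Hence on $\Omega_*$, for all large $t$,
\[
\E\big(|\Delta_{t+1}|^2\mid\F_t\big)\le(1-2c\eta_t)|\Delta_t|^2+C\eta_t^2 .
\]
Put $Y_t=|\Delta_t|^2/(\eta_tq_t)$. The sequence $q_t$ increases, and eventually $\eta_t/\eta_{t+1}\le1+1/t\le1+c\eta_t\le2$. So on $\Omega_*$, for all large $t$,
\[
\E(Y_{t+1}\mid\F_t)\le Y_t-c\,|\Delta_t|^2/q_t+2C\eta_t/q_t .
\]
Since $\eta_t/q_t=\eta_0t^{-1}(\log t)^{-1-\epsilon}$ is summable, Lemma \ref{lem:rs} applies.
\end{proof}

\begin{lemma}[Partial-sum recursion]\label{lem:key}
Identity \eqref{eq:key} holds for $t\ge1$, with $R_t=O(\rho_{t,\epsilon})$ almost surely on $\Omega_*$.
\end{lemma}

\begin{proof}
Let $h_j=H\Delta_j-g(x_j)$ and $\zeta_{j+1}=g(x_j)-G(x_j,\xi_{j+1})+G(x^*,\xi_{j+1})$. Then \eqref{eq:sa} reads
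\[
\frac{\Delta_{j+1}}{\eta_j}-\frac{\Delta_j}{\eta_{j-1}}=-H(\Delta_j-U_{j+1})+\Big(\frac1{\eta_j}-\frac1{\eta_{j-1}}\Big)\Delta_j+h_j+\zeta_{j+1}.
\]
Sum over $1\le j\le t$, multiply by $\eta_t$, and substitute $\Delta_{t+1}=T_{t+1}-T_t$. This gives \eqref{eq:key} with
\[
R_t=\frac{\Delta_1}{\eta_0}-HU_1+\sum_{j=1}^t\Big(\frac1{\eta_j}-\frac1{\eta_{j-1}}\Big)\Delta_j+\sum_{j=1}^th_j+\sum_{j=1}^t\zeta_{j+1}.
\]

We bound the three sums on $\Omega_*$. By Lemma \ref{lem:energy} and Kronecker's lemma, $\sum_{j\le t}\|\Delta_j\|^2=o(q_t)$. The coefficients in the first sum are $O(j^{a-1})$, and $a>1/2$. By Cauchy--Schwarz, that sum is
\[
O\big(t^{a-\frac12}q_t^{1/2}\big)=O\big(t^{\frac a2}(\log t)^{1+\epsilon}\big).
\]
For large $j$ we have $\|h_j\|\le L_H\|\Delta_j\|^{1+\lambda}$. By H\"older's inequality, the second sum is
\[
O\Big(1+L_H\,t^{\frac{1-\lambda}2}q_t^{\frac{1+\lambda}2}\Big)=O\Big(1+L_H\,t^{1-\frac{a(1+\lambda)}2}(\log t)^{1+\epsilon}\Big).
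\]
Finally, the $\zeta_{j+1}$ are martingale differences with $\E(\|\zeta_{j+1}\|^2\mid\F_j)\le L_G^2\|\Delta_j\|^2$. By Lemmas \ref{lem:energy} and \ref{lem:mart}, the third sum is $o(q_t^{1/2})$, which is $o(t^{a/2})$ because $1-a<a$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:compare}}

Let $B_t=I-\eta_tH$ and $f_t=H(M_{t+1}-W_{t+1})+R_t$. Subtracting $W_{t+1}$ from \eqref{eq:key} gives
\[
T_{t+1}-W_{t+1}=B_t(T_t-W_t-N_{t+1})+\eta_tf_t .
\]
Therefore $T_t-W_t=D_t-Z_t$ for $t\ge t_1$, where
\begin{align*}
D_{t+1}&=B_tD_t+\eta_tf_t, & D_{t_1}&=T_{t_1}-W_{t_1},\\
Z_{t+1}&=B_t(Z_t+N_{t+1}), & Z_{t_1}&=0 .
\end{align*}

\paragraph{The response $D_t$.}
By \eqref{eq:contract},
\[
|D_{t+1}|\le(1-c\eta_t)|D_t|+c\eta_t\frac{|f_t|}c\le\max\Big\{|D_t|,\frac{|f_t|}c\Big\}.
\]
Iterating this and using Lemma \ref{lem:key}, we obtain almost surely on $\Omega_*$
\[
|D_t|\le|D_{t_1}|+\frac1c\max_{k<t}|f_k|\le\frac{|H|}c\max_{k\le t}|M_k-W_k|+O(\rho_{t,\epsilon}).
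\]

\paragraph{The lag $Z_t$.}
Say that a random vector $X$ has proxy $v$ if $\E e^{\langle\theta,X\rangle}\le e^{v|\theta|^2/2}$ for all $\theta$. Each $N_j$ has some proxy $\sigma^2>0$; in the bounded case this is Hoeffding's lemma. Proxies add for independent vectors, and applying a matrix $B$ multiplies the proxy by at most $|B|^2$.

We claim that $Z_t$ has proxy $v_t=\sigma^2/(c\eta_t)$. This is trivial at $t_1$. If it holds at $t$, then, as $Z_t$ is a function of $N_1,\dots,N_t$ and $|B_t|^2\le1-c\eta_t$, the vector $Z_{t+1}$ has proxy
\[
(1-c\eta_t)(v_t+\sigma^2)=(1-c^2\eta_t^2)v_t\le v_{t+1}.
\]
By the Chernoff bound, each coordinate of $Z_t$ in a $\langle\cdot,\cdot\rangle$-orthonormal basis exceeds $2\sqrt{v_t\log t}$ in absolute value with probability at most $2t^{-2}$. The Borel--Cantelli lemma gives $Z_t=O(\sqrt{t^a\log t})=O(\rho_{t,\epsilon})$ almost surely.

The proposition follows, since $c$ and the constants of equivalence between $|\cdot|$ and $\|\cdot\|$ depend only on $H$. \qed

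\subsection{Proof of Theorem \ref{thm:gauss}}

Apply Lemma \ref{lem:couple} to the i.i.d.\ vectors $U_j$. It provides i.i.d.\ $\mathcal N(0,\Sigma)$ vectors $N_j$ with $M_t-W_t=o(tw_{t,\epsilon,d})$ almost surely, for every $\epsilon>0$. Since $tw_{t,\epsilon,d}$ increases to infinity, the same estimate holds for $\max_{k\le t}\|M_k-W_k\|$. Proposition \ref{prop:compare}, with $\epsilon/2$ in place of $\epsilon$, gives
\[
T_t-W_t=o(\rho_{t,\epsilon}+tw_{t,\epsilon,d})\quad\text{a.s.\ on }\Omega_* .
\]
Divide by $t$. The following standard fact completes the proof. \qed

\begin{lemma}[Convergence]\label{lem:conv}
If Assumption \ref{as:lyap} also holds, then $\PB(\Omega_*)=1$.
\end{lemma}

\begin{proof}
The function $\psi(x)=\nabla V(x-x^*)^\top g(x)$ is continuous and nonnegative, and it vanishes only at $x^*$. Since $\nabla V$ is Lipschitz and $\E\|G(x,\xi)\|^2\le C(1+V(x-x^*))$,
\[
\E\big(V(\Delta_{t+1})\mid\F_t\big)\le(1+C'\eta_t^2)V(\Delta_t)+C'\eta_t^2-\eta_t\psi(x_t).
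\]
By Lemma \ref{lem:rs}, almost surely $V(\Delta_t)$ converges and $\sum\eta_t\psi(x_t)<\infty$. Thus $(x_t)$ is bounded, and $\liminf\psi(x_t)=0$ because $\sum\eta_t=\infty$. Some subsequence therefore tends to $x^*$. It follows that $\lim V(\Delta_t)=0$, and so $\Delta_t\to0$.
\end{proof}

\section{Proofs for the Confidence Sequences}\label{app:B}

All pathwise statements in this appendix hold almost surely on $\Omega_*$.

\subsection{Proof of Proposition \ref{prop:plug}}

Let $F$ be $G$ or $\bar H$, and put $e_j=\|F(x_j,\xi_{j+1})-F(x^*,\xi_{j+1})\|$. Since $q_j=o(j)$, Lemma \ref{lem:energy} gives
\[
\sum_{j\ge1}\frac{\E(e_j^2\mid\F_j)}j\le C\sum_{j\ge1}\frac{\|\Delta_j\|^2}j<\infty .
\]
Lemma \ref{lem:rs}, applied to $Y_t=\sum_{1\le j<t}e_j^2/j$, shows that $\sum e_j^2/j<\infty$. By Kronecker's lemma, $t^{-1}\sum_{j<t}e_j^2\to0$.

If every $x_j$ is replaced by $x^*$, then $\widehat H_t$ and $\widehat S_t$ converge to $H$ and $S$ by the strong law of large numbers. By Cauchy--Schwarz and the limit just proved, this replacement changes each matrix by $o(1)$. As $H$ is invertible, $\widehat\Sigma_t\to\Sigma$. \qed

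\subsection{Proof of Theorem \ref{thm:cover}}

Let $\phi_t=\sqrt{2t\log\log t}$. Assumption \ref{as:rate} gives $\rho_{t,\epsilon}=o(\phi_t)$. For an integer $n$, consider the bounded centered vectors
\[
N_j=U_j\ind\{\|U_j\|\le n\}-\E\big[U_j\ind\{\|U_j\|\le n\}\big],
\]
and put $s_n^2=\E[\|U_1\|^2\ind\{\|U_1\|>n\}]$. The covariance of $U_j-N_j$ has norm at most $s_n^2$, so Lemma \ref{lem:lil} gives $\limsup\|M_t-W_t\|/\phi_t\le s_n$. The running maximum obeys the same bound, because $\phi_t$ increases to infinity. By Proposition \ref{prop:compare},
\[
\limsup_{t\to\infty}\frac{\|T_t-M_t\|}{\phi_t}\le(K+1)s_n .
\]
The constant $K$ does not depend on $n$, and $s_n\to0$. Hence $T_t-M_t=o(\phi_t)$.

The vectors $\Sigma^{-1/2}U_j$ have identity covariance. Lemma \ref{lem:lil} and Proposition \ref{prop:plug} now yield
\[
\limsup_{t\to\infty}\frac{\|\widehat\Sigma_t^{-1/2}(\bar x_t-x^*)\|}{\sqrt{t^{-1}\log\log t}}
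=\sqrt2\,\limsup_{t\to\infty}\frac{\|\Sigma^{-1/2}M_t\|}{\phi_t}\le\sqrt2<1.7 .
\]
By \eqref{eq:contain}, $\bar x_t-x^*\in C_{\widehat\Sigma_t}(t)$ for all large $t$. The events in the theorem increase with $m$, and we have shown that their union contains $\Omega_*$ up to a null set. The limit of their probabilities is therefore at least $\PB(\Omega_*)$. Under Assumption \ref{as:lyap} this equals one, by Lemma \ref{lem:conv}. \qed

\section{Auxiliary Lemmas}\label{app:C}

The following results are classical. The last one is used only for Theorem \ref{thm:gauss}.

\begin{lemma}[\citealp{robbins1971}]\label{lem:rs}
Let $Y_t,\alpha_t,\beta_t,\gamma_t$ be nonnegative, integrable and adapted. Consider the event on which $\sum(\alpha_t+\beta_t)<\infty$ and
\[
\E(Y_{t+1}\mid\F_t)\le(1+\beta_t)Y_t+\alpha_t-\gamma_t\quad\text{for all large }t.
\]
Almost surely on this event, $Y_t$ has a finite limit and $\sum\gamma_t<\infty$.
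\end{lemma}

The original statement assumes the inequality for all $t$ and concludes on the event $\{\sum(\alpha_t+\beta_t)<\infty\}$. To obtain the form above, add to $\alpha_t$ the positive part of the left side minus the right side.

\begin{lemma}[Kronecker's lemma and the martingale strong law]\label{lem:mart}
Let $0<b_t\uparrow\infty$ be deterministic. If $\sum y_j/b_j$ converges, then $\sum_{j\le t}y_j=o(b_t)$. If $\zeta_j$ are square-integrable martingale differences, then $\sum_{j\le t}\zeta_{j+1}=o(b_t)$ almost surely on the event $\{\sum\E(\|\zeta_{j+1}\|^2\mid\F_j)/b_j^2<\infty\}$.
\end{lemma}

The second assertion is Theorem 2.18 of \citet{hall1980}, applied to each coordinate.

\begin{lemma}[\citealp{hartman1941}]\label{lem:lil}
If $X_j$ are i.i.d.\ centered vectors in $\R^d$ with covariance $A$, then almost surely
\[
\limsup_{t\to\infty}\frac{\|X_1+\dots+X_t\|}{\sqrt{2t\log\log t}}\le\|A\|^{1/2}.
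\]
\end{lemma}

The vector form follows from the scalar one. For each $\delta>0$, apply the latter to $u^\top X_j$, where $u$ ranges over finitely many unit vectors chosen so that $\|y\|\le(1+\delta)\max_uu^\top y$ for all $y$.

\begin{lemma}[\citealp{strassen1967}; \citealp{philipp1986}]\label{lem:couple}
Let $X_j$ be i.i.d.\ centered vectors in $\R^d$ with positive definite covariance $A$ and $\E\|X_1\|^{2p}<\infty$, where $p>1$. On an extension of the probability space there are i.i.d.\ $\mathcal N(0,A)$ vectors $N_j$ such that, almost surely,
\[
\sum_{j\le t}(X_j-N_j)=
\begin{cases}
o\big(t^{\frac12-\frac{p-1}{4p}}\log t\big), & d=1,\\[2pt]
O\big(t^{\frac12-\frac{p-1}{50dp}}\big), & d>1.
\end{cases}
\]
\end{lemma}

This is the i.i.d.\ case of Strassen's Theorem 4.4 and Philipp's Theorem 2, with truncation function $f(t)=t^{1/p}$. The conditional covariances are constant. With $\tau=\operatorname{tr}A$, the required tail condition follows from Tonelli's theorem:
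\[
\sum_{n\ge1}\frac{\E\big[\|X_1\|^2\ind\{\|X_1\|^2>f(n\tau)\}\big]}{f(n\tau)}
=\E\Big[\|X_1\|^2\sum_{1\le n<\|X_1\|^{2p}/\tau}(n\tau)^{-1/p}\Big]\le C\,\E\|X_1\|^{2p}<\infty .
\]

\end{document}
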